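\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lema}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ap}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\V}{\mathbf V}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}

\title{Parameter Estimation of the Fractional Ornstein-Uhlenbeck Process using Five Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Generalized Method of Moments (GMM) estimator of the three parameters of a stationary fractional Ornstein-Uhlenbeck process sampled with a fixed step. Earlier results require a small step and a bounded drift, or assume that the moment equations have a unique solution. We prove that five finite-difference filters, or five lags, give a strongly consistent and asymptotically normal estimator on the whole parameter space, for every step and with no compactness assumption. Five is optimal: no function of four such sample moments is consistent at all parameters. If $H\ge\frac12$, the optimal number of lags is four. With a slowly growing number of filters, the method attains the Cram\'er-Rao bound.
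\end{abstract}

\noindent\textbf{MSC:} Primary 62M09, 62F10; secondary 62F12, 41A50.

\noindent\textbf{Keywords:} fractional Ornstein-Uhlenbeck process, Method of Moments, identifiability, Chebyshev systems.

\tableofcontents

\section{Introduction}

This article concerns the joint estimation of the Hurst parameter $H$, the drift $\lambda$ and the scale $\sigma$ of the stationary solution of
\[
dX_t=-\lambda X_t\,dt+\sigma\,dB^H_t,
\]
where $B^H$ is a fractional Brownian motion. This solution is called the fractional Ornstein-Uhlenbeck (fOU) process. The data are the values $X_0,X_\alpha,\dots,X_{N\alpha}$ of one path. The step $\alpha>0$ is given, and only $N$ tends to infinity.

For continuous observations and known $H$, the drift was estimated by Kleptsyna and Le Breton \cite{KL} and by Hu and Nualart \cite{HN}. Brouste and Iacus \cite{BI} treated all three parameters when the step tends to zero, using the filtered quadratic variations of Istas and Lang \cite{IL}. For a fixed step, the exact maximum likelihood estimator was studied by Wang, Xiao, Yu and Zhang \cite{WXYZ}. Its efficiency follows from the general theory of Takabatake, Yu and Zhang \cite{TYZ}, in which the parameters other than the mean and the scale lie in a bounded set and the Fisher information is assumed invertible.

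Moment estimators are much cheaper to compute, since they use only a few sums of squares. Barboza and Viens \cite{BV} built a GMM estimator for stationary Gaussian processes from the empirical variances of $L$ filtered versions of the data. They proved consistency and asymptotic normality under an identifiability condition. Their result for the fOU process \cite[Proposition 3.2 and Lemma B.2]{BV} is stated on a compact rectangle, for $\lambda<\exp(\Gamma'(3)/\Gamma(3))\approx2.52$, and for $\alpha$ sufficiently small. These restrictions come from the verification of identifiability, which uses the expansion of the covariance at the origin.

Identifiability has remained the obstacle in later work. Haress and Hu \cite{HH} allow any step and use the covariances at lags $0,\alpha,2\alpha$. They assume that the moment equations have a unique solution, and they examine the Jacobian numerically. Haress and Richard \cite[Proposition 2.11]{HR} prove identifiability when one of the three parameters is known, the other two lie in a compact set, and the step is small. In a multivariate model, Dugo, Giorgio and Pigato \cite{DGP} note that global identification is hard to verify, and they work locally. See \cite{ABP} for a recent survey. To our knowledge, it was not known whether any fixed number of moments determines $(H,\lambda,\sigma)$.

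We answer this question and find the exact number. Let $\alpha>0$ be arbitrary, and take the finite differences of orders $1,\dots,L$ used in \cite{BV}.
\begin{enumerate}
\item If $L\ge5$, the GMM estimator computed over all of $(0,1)\times(0,\infty)^2$ is strongly consistent and asymptotically normal at every parameter (Theorems \ref{t:cons} and \ref{t:clt}).
\item If $L\le4$, there are two parameters with the same moments, and no estimator based on the $L$ sample moments is consistent at both (Theorem \ref{t:four}).
\item If the true Hurst parameter is at least $\frac12$, then $L=4$ suffices. On the other hand, $L=3$ fails even if $H$ is known to lie in an arbitrarily short open interval (Theorem \ref{t:three}).
\item A one-step correction with $L\to\infty$, $L=o(\log N)$, attains the Cram\'er-Rao bound, again with no compactness assumption (Theorem \ref{t:eff}).
\end{enumerate}
The first two statements hold for differences of arbitrary distinct positive orders, and the first three hold for increments at arbitrary distinct lags. We also show that the moment map of \cite{HH} is not injective, and that adding the lags $3\alpha$ and $4\alpha$ makes it injective.

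The proofs write the covariance as a Laplace transform whose density has a pole at $\lambda$. The difference of two such densities changes sign at most four times: at the two poles and at two other points. Five filters are enough to build a test function with the same sign pattern. Matching sign patterns is a classical device in the theory of Chebyshev systems \cite{KS}, and the Laplace representation comes from a standard rotation of contour. The failure of four filters has a different source. A process with $H$ near $0$ and a rapidly reverting process with $H$ near $\frac12$ are both close to white noise, and their first-order deviations from white noise can be made to agree.

Section \ref{s:gen} introduces the filters and recalls the GMM theory in the form we need. Section \ref{s:fou} contains the positive results for the fOU process, and Section \ref{s:few} the negative ones. Appendix \ref{a:proofs} proves the lemmas and the efficiency theorem. Appendix \ref{a:few} constructs the counterexamples.

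\section{GMM Estimation of Gaussian Stationary Processes}\label{s:gen}

Let $X$ be a centered stationary Gaussian process with covariance $\rho_{\theta_0}$, where $\theta_0$ belongs to an open set $\Theta\subset\R^p$. We suppose that the sampled process has a spectral density, so that $\rho_\theta(k\alpha)=\int_{-\pi}^\pi e^{iku}\bar f_\theta(u)\,du$.

A \emph{filter} is a nonzero real vector $(a_0,\dots,a_M)$. Its \emph{order} is the multiplicity of $1$ as a root of $P(x)=\sum_qa_qx^q$. The \emph{difference of order $l$} has $P(x)=(1-x)^l$, and the \emph{increment at lag $k$} has $P(x)=1-x^k$. Given $L$ filters $(a^\ell_q)$ with polynomials $P_\ell$, padded with zeros to a common length, put
\[
\varphi_\ell(t)=\sum_qa_q^\ell X_{t-q\alpha},\qquad \psi_\ell(z)=\sum_{q,q'}a^\ell_qa^\ell_{q'}z^{|q-q'|},\qquad \PP=\operatorname{span}(\psi_1,\dots,\psi_L).
\]
We fix a norm on $\PP$. For any polynomial $\psi(z)=\sum_kb_kz^k$ we write
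\[
\Psi(s)=\psi(e^{-s}),\qquad V_\psi(\theta)=\sum_kb_k\rho_\theta(k\alpha).
\]
Then $V_{\psi_\ell}(\theta)>0$ is the variance of $\varphi_\ell(t)$ under $\theta$. The vectors of moments and of sample moments are
\[
\V(\theta)=\bigl(V_{\psi_\ell}(\theta)\bigr)_{\ell\le L},\qquad \hat\V_N=\Bigl(\frac1{N-M+1}\sum_{i=M}^N\varphi_\ell(i\alpha)^2\Bigr)_{\ell\le L}.
\]
Let $A_N$ be symmetric matrices converging almost surely to a deterministic positive-definite matrix $A$. The \emph{GMM estimator} $\hat\theta_N$ is any measurable minimizer over $\Theta$ of
\[
\hat Q_N(\theta)=(\hat\V_N-\V(\theta))^\top A_N(\hat\V_N-\V(\theta)).
\]
It is given a fixed value in $\Theta$ when there is no minimizer.

Suppose that $\dim\PP=L$. By Gaussian elimination, the nonzero elements of $\PP$ vanish at $z=0$ to exactly $L$ different orders $0=\nu_0<\nu_1<\dots<\nu_{L-1}$. Let $\PP_j$ be the space of elements of $\PP$ divisible by $z^{\nu_j}$. It has dimension $L-j$.

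\begin{defin}
The filters form a \emph{Chebyshev family} if $\dim\PP=L$ and, for every $j$, each nonzero element of $\PP_j$ has at most $L-1-j$ zeros in $(0,1)$, counted with multiplicity. They form a \emph{lag family} if, for some integers $0<k_1<k_2<\cdots$, the space $\PP$ is spanned
\begin{itemize}
\item by $1-z^{k_1},\dots,1-z^{k_L}$ (\emph{variogram type}), or
\item by $1,z^{k_1},\dots,z^{k_{L-1}}$ (\emph{covariance type}).
\end{itemize}
\end{defin}

Increments at distinct lags are of variogram type. So are the differences of orders $1,\dots,L$, because their $\psi_\ell$ has degree $\ell$ and vanishes at $1$. The differences of orders $0,\dots,L-1$ are of covariance type. In what follows, a point that is repeated in a list of zeros stands for a multiple zero.

\begin{lema}\label{l:cheb}
\begin{itemize}
\item[(i)] Lag families, and families of differences of distinct orders, are Chebyshev families.
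\item[(ii)] For a Chebyshev family and a list of $m\le L-1$ points of $(0,\infty)$, there is $\psi\in\PP_{L-1-m}$ such that this is exactly the list of positive zeros of $\Psi$.
\item[(iii)] For a lag family and a list of $L$ points of $(0,\infty)$, there are $\psi\in\PP$ and $c\in\R$ such that this is exactly the list of positive zeros of $\Psi(s)+cs$.
\end{itemize}
\end{lema}
\begin{proof}
The proof is in Appendix \ref{a:proofs}.
\end{proof}

The next two propositions are the usual GMM argument \cite{Ha,NM}, as applied in \cite[Theorems 2.1--2.3]{BV}. We give the short proofs because our $\Theta$ is not compact and our hypotheses bear directly on $\V$.

\subsection{Consistency}

\begin{ap}[Identifiability]\label{ap:id}
The map $\V$ is continuous, and every sequence $\theta_n\in\Theta$ with $\V(\theta_n)\to\V(\theta_0)$ converges to $\theta_0$.
\end{ap}

\begin{prop}\label{p:cons}
Under Assumption \ref{ap:id}, almost surely $\hat Q_N$ attains its minimum for all large $N$, and $\hat\theta_N\to\theta_0$.
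\end{prop}
\begin{proof}
A stationary Gaussian sequence with a spectral density is ergodic. Hence $\hat\V_N\to\V(\theta_0)$ and $\hat Q_N(\theta_0)\to0$ almost surely. Let $K\subset\Theta$ be a closed ball centered at $\theta_0$. By assumption $\inf_{\Theta\setminus K}\|\V-\V(\theta_0)\|>0$, so $\liminf_N\inf_{\Theta\setminus K}\hat Q_N>0$. For large $N$ the minimum is therefore attained, and only in $K$. The radius of $K$ can be taken arbitrarily small.
\end{proof}

\subsection{Asymptotic Normality}

\begin{ap}\label{ap:rank}
The map $\V$ is $C^1$, and $D=\nabla_\theta\V(\theta_0)$ has rank $p$.
\end{ap}

\begin{ap}\label{ap:L2}
For each $\ell$, the function $|P_\ell(e^{iu})|^2\bar f_{\theta_0}(u)$ belongs to $L^2(-\pi,\pi)$.
\end{ap}

Let $\gamma_{\ell m}(k)=E[\varphi_\ell(k\alpha)\varphi_m(0)]$. By Parseval's identity, Assumption \ref{ap:L2} makes all these sequences square summable. This is the hypothesis of the Breuer-Major theorem \cite{BM} for functions of Hermite rank two, in the vector form of \cite[Theorem 4]{Ar}. It gives
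\begin{equation}\label{e:bm}
\sqrt N(\hat\V_N-\V(\theta_0))\xrightarrow{d}\mathcal N(0,\Omega),
\end{equation}
where $\Omega=\Omega(\theta_0)$ has entries
\begin{equation}\label{e:omega}
\Omega_{\ell m}=2\sum_{k\in\mathbb Z}\gamma_{\ell m}(k)^2=4\pi\int_{-\pi}^\pi|P_\ell(e^{iu})|^2|P_m(e^{iu})|^2\bar f_{\theta_0}(u)^2\,du.
\end{equation}
If $\psi_\ell=\sum b_kz^k$, then $|P_\ell(e^{iu})|^2=\sum b_k\cos ku$. Hence $\Omega$ is positive definite when $\dim\PP=L$.

\begin{prop}\label{p:clt}
Under Assumptions \ref{ap:id}--\ref{ap:L2}, with $\mathcal C=(D^\top AD)^{-1}D^\top A$,
\[
\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal C\Omega\mathcal C^\top),
\]
and $N^\gamma\|\hat\theta_N-\theta_0\|\to0$ almost surely for every $\gamma<\frac12$.
\end{prop}
\begin{proof}
For large $N$ we have the first-order condition $\nabla\V(\hat\theta_N)^\top A_N(\hat\V_N-\V(\hat\theta_N))=0$. Also $\V(\hat\theta_N)-\V(\theta_0)=\bar D_N(\hat\theta_N-\theta_0)$, where $\bar D_N\to D$ is the average of $\nabla\V$ over the segment $[\theta_0,\hat\theta_N]$. Thus $\hat\theta_N-\theta_0=\mathcal C_N(\hat\V_N-\V(\theta_0))$ with $\mathcal C_N\to\mathcal C$ almost surely, and \eqref{e:bm} gives the limit law. The left side of \eqref{e:bm} is bounded in $L^2$ and lies in the second Wiener chaos, so all its moments are bounded. Markov's inequality and the Borel-Cantelli lemma give the almost sure rate.
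\end{proof}

\subsection{Practical Considerations}

The limit covariance is smallest for $A=\Omega^{-1}$, and it then equals $(D^\top\Omega^{-1}D)^{-1}$ \cite{Ha}. If $\Omega(\cdot)$ is continuous, one may obtain $A_N$ by evaluating $\Omega^{-1}$ at a first estimate computed with the identity matrix. Filters of positive order remove constants, so with such filters an unknown mean has no effect on the estimator.

\section{Joint Estimation of the Fractional Ornstein-Uhlenbeck Process}\label{s:fou}

We now verify the three assumptions for the fOU process, on its full parameter space
\[
\Theta=\{\theta=(H,\lambda,\sigma)\}=(0,1)\times(0,\infty)^2.
\]

\subsection{Introduction}

By \cite[Remark 2.4]{CKM}, the covariance of the stationary fOU process is
\begin{equation}\label{e:cov}
\rho_\theta(t)=\beta\int_0^\infty\cos(tx)\frac{x^{1-2H}}{x^2+\lambda^2}\,dx,\qquad \beta=\frac{\sigma^2\Gamma(2H+1)\sin\pi H}{\pi}.
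\end{equation}
In particular $\rho_\theta(0)=\beta\pi\lambda^{-2H}/(2\sin\pi H)$. The process $(X_{\alpha t})$ is fOU with parameter $(H,\alpha\lambda,\alpha^H\sigma)$. This change of parameter is a diffeomorphism of $\Theta$ that preserves $H$ and the orientation. We therefore take $\alpha=1$ in all formulas and proofs below. Then
\begin{equation}\label{e:alias}
\bar f_\theta(u)=\frac\beta2\sum_{j\in\mathbb Z}\frac{|u+2\pi j|^{1-2H}}{(u+2\pi j)^2+\lambda^2},
\end{equation}
and the sum over $j\ne0$ is positive and smooth on $\Theta\times[-\pi,\pi]$.

Our main tool is a representation of the covariance through the function
\[
m_\theta(s)=\kappa\,\frac{s^{1-2H}}{s^2-\lambda^2},\qquad \kappa=\beta\cos\pi H.
\]
Note that $\kappa$ has the sign of $\frac12-H$.

\begin{lema}\label{l:rep}
For $t\ge0$ we have $\rho_\theta(t)=\rho_\theta(0)e^{-\lambda t}+\int_0^\infty(e^{-st}-e^{-\lambda t})m_\theta(s)\,ds$. Moreover, let $\psi$ be a polynomial and $\Phi(s)=\Psi(s)+cs$, where $c=0$ if $H\le\frac12$. Then
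\begin{equation}\label{e:rep}
V_\psi(\theta)=\rho_\theta(0)\Phi(\lambda)+\int_0^\infty\bigl(\Phi(s)-\Phi(\lambda)\bigr)m_\theta(s)\,ds.
\end{equation}
\end{lema}
\begin{proof}
The proof is in Appendix \ref{a:proofs}.
\end{proof}

\subsection{Consistency}

Let $\theta_0=(H_0,\lambda_0,\sigma_0)$. We need only the following hypothesis on the filters.

\begin{ap}\label{ap:five}
Either the filters form a Chebyshev family with $L\ge5$, or they form a lag family with $L=4$ and $H_0\ge\frac12$.
\end{ap}

The next lemma is the central step. It shows that the moments control a weighted $L^1$ distance between $m_\theta$ and $m_{\theta_0}$.

\begin{lema}\label{l:key}
Under Assumption \ref{ap:five}, for every $\theta\in\Theta$ there are $\psi\in\PP$ and $c\in\R$ with $\|\psi\|+|c|=1$ and
\begin{equation}\label{e:key}
|V_\psi(\theta)-V_\psi(\theta_0)|=\int_0^\infty|\Psi(s)+cs|\,|m_\theta(s)-m_{\theta_0}(s)|\,ds.
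\end{equation}
\end{lema}

\begin{lema}\label{l:id}
Assumption \ref{ap:five} implies Assumption \ref{ap:id}. In particular, for a Chebyshev family with $L\ge5$, the map $\V$ is a homeomorphism from $\Theta$ onto its image.
\end{lema}
\begin{proof}
Both lemmas are proved in Appendix \ref{a:proofs}.
\end{proof}

\begin{teo}[Strong Consistency]\label{t:cons}
Let $\alpha>0$ and $\theta_0\in(0,1)\times(0,\infty)^2$. Under Assumption \ref{ap:five}, almost surely $\hat Q_N$ attains its minimum over $(0,1)\times(0,\infty)^2$ for all large $N$, and $\hat\theta_N\to\theta_0$.
\end{teo}
\begin{proof}
Combine Lemma \ref{l:id} with Proposition \ref{p:cons}.
\end{proof}

\subsection{Asymptotic Normality}

An infinitesimal version of Lemma \ref{l:key} gives the rank condition.

\begin{lema}\label{l:rank}
Assumption \ref{ap:five} implies Assumption \ref{ap:rank}.
\end{lema}
\begin{proof}
The proof is in Appendix \ref{a:proofs}.
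\end{proof}

\begin{teo}[Asymptotic Normality]\label{t:clt}
Let $\alpha>0$ and $\theta_0\in(0,1)\times(0,\infty)^2$, and let Assumption \ref{ap:five} hold. Suppose that all the filters have positive order, or that $H_0<\frac34$. Then
\[
\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal C\Omega\mathcal C^\top),\qquad \mathcal C=(D^\top AD)^{-1}D^\top A,
\]
with $\Omega$ as in \eqref{e:omega}. Moreover $N^\gamma\|\hat\theta_N-\theta_0\|\to0$ almost surely for every $\gamma<\frac12$.
\end{teo}
\begin{proof}
By \eqref{e:alias}, $\bar f_{\theta_0}(u)\le C(1+|u|^{1-2H_0})$ on $[-\pi,\pi]$. This bound is square integrable if $H_0<\frac34$. For a filter of positive order, $|P_\ell(e^{iu})|^2\le Cu^2$, so $|P_\ell(e^{iu})|^2\bar f_{\theta_0}(u)$ is bounded for every $H_0$. Assumption \ref{ap:L2} thus holds in both cases. By Lemmas \ref{l:id} and \ref{l:rank}, Proposition \ref{p:clt} applies.
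\end{proof}

\subsection{Efficiency}

The Fisher information per observation is
\[
I(\theta)=\frac1{4\pi}\int_{-\pi}^\pi\nabla_\theta\log\bar f_\theta(u)\,\nabla_\theta\log\bar f_\theta(u)^\top du.
\]
Its inverse is the asymptotic Cram\'er-Rao bound and the limit covariance of the maximum likelihood estimator \cite{TYZ}. That sample covariances approach this bound as their number grows is a familiar idea for ARMA models \cite{PF}. We combine it with the classical one-step method, starting from the estimator of Theorem \ref{t:clt}.

Let $\V_L$, $\hat\V_{N,L}$, $D_L=\nabla\V_L$ and $\Omega_L$ refer to the differences of orders $1,\dots,L$. For $L\ge5$, define the matrix functions
\[
I_L=D_L^\top\Omega_L^{-1}D_L,\qquad W_L=I_L^{-1}D_L^\top\Omega_L^{-1}.
\]

\begin{teo}[Efficiency]\label{t:eff}
Let $\alpha>0$ and $\theta_0\in\Theta$.
\begin{itemize}
\item[(i)] The matrices $I_L(\theta_0)$, $L\ge5$, are positive definite and increase to $I(\theta_0)$.
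\item[(ii)] Let $\hat\theta_N$ be the GMM estimator based on the differences of orders $1,\dots,5$. Let $L=L_N\to\infty$ with $L_N=o(\log N)$, and put
\[
\check\theta_N=\hat\theta_N+W_L(\hat\theta_N)\bigl(\hat\V_{N,L}-\V_L(\hat\theta_N)\bigr).
\]
Then $\sqrt N(\check\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,I(\theta_0)^{-1})$.
\end{itemize}
\end{teo}
\begin{proof}
The proof is in Appendix \ref{a:proofs}.
\end{proof}

\section{Performance of the GMM Estimator with Fewer than Five Filters}\label{s:few}

In this section we show that neither of the two numbers in Assumption \ref{ap:five} can be lowered.

\begin{teo}\label{t:four}
Let $\alpha>0$, and take any Chebyshev family with $L\le4$. There are distinct $\theta,\tilde\theta\in(0,\frac12)\times(0,\infty)^2$ with $\V(\theta)=\V(\tilde\theta)$. No sequence of measurable functions of $\hat\V_N$ is consistent at both. For $L\in\{3,4\}$, one can take $H$ arbitrarily close to $\frac12$ and, at the same time, $\tilde H$ arbitrarily close to $0$.
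\end{teo}

\begin{teo}\label{t:three}
Let $\alpha>0$, and take any lag family with $L=3$. For every $H\ne\frac12$, the determinant of $\nabla\V$ has opposite signs for small and for large $\lambda$. Consequently, $\V$ is not injective on $U\times(0,\infty)^2$ for any nonempty open interval $U\subset(0,1)$.
\end{teo}
\begin{proof}
Both theorems are proved in Appendix \ref{a:few}.
\end{proof}

We draw the following conclusions.
\begin{enumerate}
\item For the finite-difference estimator of \cite{BV}, all restrictions on the step and the drift can be removed if and only if $L\ge5$. In the model $H\ge\frac12$, they can be removed if and only if $L\ge4$.
\item The map $\theta\mapsto(\rho_\theta(0),\rho_\theta(\alpha),\rho_\theta(2\alpha))$ of \cite{HH} is not injective on $\Theta$ for any $\alpha$, and restricting $H$ to an open interval does not make it so. Adding the lag $3\alpha$ does not give injectivity on $\Theta$ either. Adding $3\alpha$ and $4\alpha$ does.
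\item Theorem \ref{t:four} covers all choices of four lags of the variogram and of four difference orders. We make no claim about four filters that do not form a Chebyshev family.
\end{enumerate}

\appendix

\section{Proofs}\label{a:proofs}

We use Descartes' rule of signs for real exponents \cite[Part V]{PS}. It states that a nonzero finite sum $\sum_ic_ix^{e_i}$ with $e_1<e_2<\cdots$ has at most as many positive zeros, counted with multiplicity, as the sequence $(c_i)$ has sign changes.

\subsection*{Proof of Lemma \ref{l:cheb}}

(i) For the covariance type, an element of $\PP_j$ has at most $L-j$ terms. For the variogram type, it has at most $L+1-j$ terms and vanishes at $1$. In both cases Descartes' rule gives the required bound.

Now take differences of distinct orders $l_1,\dots,l_L$. It suffices to show that $\psi=\sum c_\ell\psi_\ell$, with $(c_\ell)\neq0$, has at most $L-1$ zeros in $[0,1)$, counted with multiplicity. Put $y=2-2\cos u$ and $U(y)=\sum c_\ell y^{l_\ell}$. The numbers $z^{|k|}$ are the Fourier coefficients of the Poisson kernel, so
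\[
\psi(z)=\frac{1+z}{2\pi(1-z)}\int_{-\pi}^\pi\frac{U(y)}{1+wy}\,du,\qquad w=\frac z{(1-z)^2}.
\]
The map $z\mapsto w$ has positive derivative on $[0,1)$. Suppose that the integral has distinct zeros $w_i\ge0$ of multiplicities at least $n_i$, with $\sum n_i=L$. Then $U$ is orthogonal in $L^2(du)$ to the functions $y^j(1+w_iy)^{-j-1}$, $0\le j<n_i$. These $L$ functions are linearly independent, as one sees from their poles. Each has the form $T(y)/\prod_i(1+w_iy)^{n_i}$ with $\deg T\le L-1$, so they span all functions of this form. By Descartes' rule, $U$ changes sign at most $L-1$ times on $(0,4)$. We can therefore choose $T\ne0$ with $TU\ge0$ on $(0,4)$, which contradicts the orthogonality.

(ii) The space $\PP_{L-1-m}$ has dimension $m+1$, so it contains a nonzero element satisfying the $m$ vanishing conditions. By definition, this element has no further zeros in $(0,1)$.

(iii) The functions $\Phi=\Psi+cs$ form a space of dimension $L+1$. Some nonzero $\Phi$ therefore vanishes on the list, and it is not constant. For the covariance type, $\Phi'$ is a sum of at most $L$ powers of $e^{-s}$. By Descartes' rule and Rolle's theorem, $\Phi$ has at most $L$ real zeros. For the variogram type, the same argument gives at most $L+1$ real zeros, one of which is $s=0$. \qed

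\subsection*{Proof of Lemma \ref{l:rep}}

The function
\[
F(x)=\frac{e^{itx}-e^{-\lambda t}}{x^2+\lambda^2}\,x^{1-2H}
\]
is holomorphic near the closed first quadrant with the origin removed, since its singularity at $i\lambda$ is removable. In this quadrant it is $O(|x|^{1-2H})$ at $0$ and $O(|x|^{-1-2H})$ at infinity. Rotating the contour to the imaginary axis gives
\[
\int_0^\infty F(x)\,dx=e^{-i\pi H}\int_0^\infty\frac{e^{-st}-e^{-\lambda t}}{s^2-\lambda^2}\,s^{1-2H}ds.
\]
Multiplying by $\beta$ and taking real parts proves the first formula. By linearity we obtain \eqref{e:rep} for $c=0$. If $H>\frac12$, the function $\Phi(s)=s$ contributes
\[
\lambda\rho_\theta(0)+\kappa\int_0^\infty\frac{s^{1-2H}}{s+\lambda}\,ds
=\beta\pi\lambda^{1-2H}\Bigl(\frac1{2\sin\pi H}-\frac{\cos\pi H}{\sin2\pi H}\Bigr)=0
\]
to the right side of \eqref{e:rep}. \qed

\subsection*{Proof of Lemma \ref{l:key}}

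Write
\[
m_\theta(s)-m_{\theta_0}(s)=\frac{R(s)}{(s^2-\lambda^2)(s^2-\lambda_0^2)},\qquad
R(s)=\kappa s^{1-2H}(s^2-\lambda_0^2)-\kappa_0s^{1-2H_0}(s^2-\lambda^2).
\]
We claim that $R$ changes sign at most twice on $(0,\infty)$, and at most once if $\kappa\kappa_0\le0$. If $H=H_0$ or $\kappa\kappa_0=0$, then $R$ has at most two terms and the claim holds. Otherwise we may assume by symmetry that $H>H_0$. The exponents are then
\[
1-2H<1-2H_0<3-2H<3-2H_0,
\]
with respective coefficients $-\kappa\lambda_0^2,\ \kappa_0\lambda^2,\ \kappa,\ -\kappa_0$. This sequence has two sign changes if $\kappa\kappa_0>0$, and one if $\kappa\kappa_0<0$. The claim follows.

Form the list consisting of $\lambda$, $\lambda_0$ and the points where $R$ changes sign, keeping repetitions. If it has at most $L-1$ entries, Lemma \ref{l:cheb}(ii) gives $\Phi=\Psi$ with exactly these positive zeros. Otherwise $L=4$, the list has four entries, and $\kappa\kappa_0>0$. By Assumption \ref{ap:five} both $H$ and $H_0$ then exceed $\frac12$, and we take $\Phi=\Psi+cs$ from Lemma \ref{l:cheb}(iii).

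In either case $\Phi(\lambda)=\Phi(\lambda_0)=0$, and \eqref{e:rep} gives
\[
V_\psi(\theta)-V_\psi(\theta_0)=\int_0^\infty\frac{\Phi(s)}{(s^2-\lambda^2)(s^2-\lambda_0^2)}\,R(s)\,ds.
\]
The fraction is analytic on $(0,\infty)$. Its zeros are simple, and they are exactly the points where $R$ changes sign. The integrand therefore has constant sign. Normalizing $(\psi,c)$ gives \eqref{e:key}. \qed

\subsection*{Proof of Lemma \ref{l:id}}

The map $\V$ is smooth by \eqref{e:cov}. Let $\V(\theta_n)\to\V(\theta_0)$. Then $V_\psi(\theta_n)\to V_\psi(\theta_0)$ uniformly for $\psi$ in bounded subsets of $\PP$. It is enough to show that every such sequence has a subsequence converging to $\theta_0$, so we pass to subsequences freely. In particular we assume that $H_n\to H_*\in[0,1]$ and $\lambda_n\to\lambda_*\in[0,\infty]$.

Apply Lemma \ref{l:key} to each $\theta_n$. The integrals in \eqref{e:key} tend to zero, so along a subsequence the integrands tend to zero almost everywhere. We may also assume that the pairs $(\psi,c)$ converge to a nonzero pair. The corresponding function $\Psi+cs$ has only isolated zeros. Hence
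\begin{equation}\label{e:ae}
m_{\theta_n}(s)\to m_{\theta_0}(s)\quad\text{for almost every }s>0.
\end{equation}

\medskip\noindent\textbf{Case I: $H_0\ne\frac12$.}
Here $\kappa_0\ne0$, so $\kappa_n\ne0$ for large $n$. Taking reciprocals in \eqref{e:ae} gives
\[
\kappa_n^{-1}(s^2-\lambda_n^2)\longrightarrow\kappa_0^{-1}s^{2(H_0-H_*)}(s^2-\lambda_0^2)\quad\text{almost everywhere}.
\]
Convergence at two points implies that the two coefficients on the left converge. The right side is therefore a linear combination of $1$ and $s^2$, which forces $H_*=H_0$. Comparing coefficients, $\kappa_n\to\kappa_0$ and $\lambda_n\to\lambda_0$. The definition of $\kappa$ then gives $\sigma_n\to\sigma_0$.

\medskip\noindent\textbf{Case II: $H_0=\frac12$.}
Here $m_{\theta_0}=0$ and $V_\psi(\theta_0)=\rho_{\theta_0}(0)\Psi(\lambda_0)$.

We first show that $\lambda_*=\lambda_0$. Suppose not, and let $J\subset(0,\infty)$ be a compact interval that has $\lambda_0$ in its interior and does not contain $\lambda_*$. For large $n$, the explicit form of $m_{\theta_n}$ gives $\sup_J|m_{\theta_n}|\le C\inf_J|m_{\theta_n}|$. By \eqref{e:ae}, $\int_J|m_{\theta_n}|\to0$. Along a subsequence, either $m_{\theta_n}\le0$ on $J$ for all $n$, or $m_{\theta_n}>0$ on $J$ for all $n$. Let $Z$ be empty in the first case, and the set of endpoints of $J$ in the second.

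By Lemma \ref{l:cheb}(ii), there is $\psi^{(n)}\in\PP_{L-2-|Z|}$ of norm one such that the positive zeros of $\Psi^{(n)}$ are simple and form the set $Z\cup\{\lambda_n\}$. Choose its sign so that $\Psi^{(n)}(\lambda_0)>0$. In both cases $\Psi^{(n)}m_{\theta_n}\le0$ outside $J$, so
\[
V_{\psi^{(n)}}(\theta_n)=\int_0^\infty\Psi^{(n)}m_{\theta_n}\,ds\le\int_J|\Psi^{(n)}m_{\theta_n}|\,ds\longrightarrow0.
\]
Let $\psi\in\PP_{L-2-|Z|}$ be a limit point of $\psi^{(n)}$. It is nonzero. The function $\Psi$ vanishes on $Z$ and is nonnegative on $J$, and the last display gives $\Psi(\lambda_0)\le0$. Thus $\lambda_0$ is a zero of multiplicity at least two. This makes $|Z|+2$ zeros, whereas the Chebyshev property allows only $|Z|+1$. Hence $\lambda_n\to\lambda_0$, and \eqref{e:ae} now gives $\kappa_n\to0$.

Next we show that $H_*=\frac12$. If not, then $\beta_n=\kappa_n/\cos\pi H_n\to0$. For fixed $k\ge1$, the integrals
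\[
\int_0^\infty(\cos kx-\cos x)\frac{x^{1-2H_n}}{x^2+\lambda_n^2}\,dx
\]
are bounded in $n$. On $(0,1)$ this follows from $|\cos kx-\cos x|\le Cx^2$. On $(1,\infty)$ it follows from an integration by parts, since the derivative of the fraction is uniformly $O(x^{-2})$. Hence $\rho_{\theta_n}(k)-\rho_{\theta_n}(1)\to0$. Elements of $\PP_1$ have no constant term, so
\begin{equation}\label{e:flat}
\rho_{\theta_n}(1)\Psi(0)\longrightarrow\rho_{\theta_0}(0)\Psi(\lambda_0)\qquad\text{for all }\psi\in\PP_1.
\end{equation}
Lemma \ref{l:cheb}(ii) gives $\psi,\tilde\psi\in\PP_1$ such that $\Psi>0$ on $(0,\infty)$ and $\tilde\Psi(s)$ has the sign of $s-\lambda_0/2$. Then $\Psi(0)\tilde\Psi(0)\le0$. But by \eqref{e:flat}, $\rho_{\theta_n}(1)^2\Psi(0)\tilde\Psi(0)$ has a positive limit. This is a contradiction.

Thus $(H_n,\lambda_n)\to(H_0,\lambda_0)$. Finally, $\sigma_n^2=V_{\psi_1}(\theta_n)/V_{\psi_1}(H_n,\lambda_n,1)\to\sigma_0^2$. \qed

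\subsection*{Proof of Lemma \ref{l:rank}}

We drop the subscript $0$. A dot denotes the derivative in a direction $(\dot H,\dot\lambda,\dot\sigma)$ for which $\dot\V=0$. We must show that this direction is zero.

Let $\Phi=\Psi+cs$ with $\psi\in\PP$, where $c=0$ if $H\le\frac12$. Then \eqref{e:rep} holds in a neighborhood of $\theta$. The quotient $(\Phi(s)-\Phi(\lambda))/(s^2-\lambda^2)$ is smooth for $s\ge0$ and $\lambda>0$. Together with its $\lambda$-derivative it is $O(s^{-2}+|c|s^{-1})$ at infinity, locally uniformly in $\lambda$. We may therefore differentiate under the integral. If $\Phi(\lambda)=\Phi'(\lambda)=0$, we obtain
\begin{equation}\label{e:dot}
0=\int_0^\infty\frac{\Phi(s)\,s^{1-2H}}{(s^2-\lambda^2)^2}\,R(s^2)\,ds,\qquad
R(x)=(\dot\kappa-\kappa\dot H\log x)(x-\lambda^2)+2\kappa\lambda\dot\lambda.
\end{equation}
Since $R''(x)=-\kappa\dot H(x^{-1}+\lambda^2x^{-2})$, the function $R$ is convex or concave. It changes sign at most twice, and at most once if $H=\frac12$.

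Form the list consisting of $\lambda$, $\lambda$ and the points where $R(s^2)$ changes sign. As in the proof of Lemma \ref{l:key}, there is $\Phi$ with exactly these positive zeros, and $c\ne0$ is needed only if $L=4$ and $H>\frac12$. For this $\Phi$ the integrand in \eqref{e:dot} has constant sign. Hence $R\equiv0$, that is,
\[
\kappa\dot H=\dot\kappa=\kappa\dot\lambda=0.
\]
If $H\ne\frac12$, this gives $\dot H=\dot\lambda=0$. If $H=\frac12$, then $\dot\kappa=-\pi\beta\dot H$, so $\dot H=0$. On the set $H=\frac12$ we have $V_\psi=\rho_\theta(0)\Psi(\lambda)$, and choosing $\Psi$ with a simple zero at $\lambda$ gives $\dot\lambda=0$. In both cases $0=\dot\V=2\V\dot\sigma/\sigma$, so $\dot\sigma=0$. \qed

\subsection*{Proof of Theorem \ref{t:eff}}

(i) Let $y=2-2\cos u$. The components of $\V_L$ are $\int y^\ell\bar f_\theta\,du$, and $\Omega_L/4\pi$ is the Gram matrix of $y\bar f_\theta,\dots,y^L\bar f_\theta$ in $L^2(-\pi,\pi)$. Let $\Pi_L$ be the orthogonal projection onto the span of these functions. For $x\in\R^3$ put $S=x^\top\nabla_\theta\log\bar f_\theta$. By \eqref{e:alias}, $S$ is even and $|S(u)|\le C(1+|\log|u||)$, so $S\in L^2$. Since $(D_Lx)_\ell=\langle y^\ell\bar f_\theta,S\rangle$,
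\[
x^\top I_Lx=\frac{\|\Pi_LS\|^2}{4\pi},\qquad x^\top Ix=\frac{\|S\|^2}{4\pi}.
\]
Suppose that an even $h\in L^2$ is orthogonal to every $y^\ell\bar f_\theta$, $\ell\ge1$. Then all Fourier coefficients of the integrable function $hy\bar f_\theta$ vanish, so $h=0$. Hence $\|\Pi_LS\|$ increases to $\|S\|$. The matrix $I_5$ is positive definite by Lemma \ref{l:rank}.

(ii) Let $K\subset\Theta$ be a closed ball centered at $\theta_0$. The constant $C$ may change from line to line, but it does not depend on $L$ or $N$. Thus $C^{L_N}=N^{o(1)}$.

By \eqref{e:alias}, $y\bar f_\theta$ and its first two $\theta$-derivatives are bounded on $K\times[-\pi,\pi]$. Hence $\V_L$, $\Omega_L$ and their first two derivatives are bounded by $C^L$ on $K$. To bound $\Omega_L^{-1}$, write $\sum_{\ell=1}^Lc_\ell y^\ell=\sum_{k=0}^Ld_k\cos ku$. The recursion $\cos(k+1)u=(2-y)\cos ku-\cos(k-1)u$ shows that $\sum|c_\ell|\le4^L\sum|d_k|$. Since $\bar f_\theta$ is bounded below on $K\times[-\pi,\pi]$, we have $c^\top\Omega_Lc\ge C^{-1}\sum d_k^2$. Therefore $\|\Omega_L^{-1}\|\le C^L$ on $K$. By (i), also $\|I_L^{-1}\|\le\|I_5^{-1}\|\le C$ on $K$. It follows that $W_L$ and its first derivatives are bounded by $C^L$ on $K$.

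Let $n=N-L+1$ and $Z_N=\hat\V_{N,L}-\V_L(\theta_0)$. Since $3-2H_0>1$, the periodic function $y\bar f_{\theta_0}$ is $C^1$, so $\sum_k(1+k^2)\gamma_{11}(k)^2<\infty$. For $\ell,m\le L$, the sequence $\gamma_{\ell m}$ is a linear combination of shifts of $\gamma_{11}$ by at most $L$, with coefficients of total absolute value at most $4^L$. Thus $\sum_k(1+|k|)\gamma_{\ell m}(k)^2\le C^L$. The entries of $nE[Z_NZ_N^\top]$ are $2\sum_{|k|<n}(1-|k|/n)\gamma_{\ell m}(k)^2$. Therefore
\begin{equation}\label{e:var}
\bigl\|nE[Z_NZ_N^\top]-\Omega_L(\theta_0)\bigr\|\le C^L/n.
\end{equation}
In particular $\|Z_N\|=O_P(C^LN^{-1/2})$. By Theorem \ref{t:clt}, $\hat\theta_N-\theta_0=O_P(N^{-1/2})$. Expand $\V_L(\theta_0)$ around $\hat\theta_N$ and use that $W_LD_L$ is the identity. This gives
\[
\check\theta_N-\theta_0=W_L(\hat\theta_N)Z_N+O_P(C^L/N)=W_L(\theta_0)Z_N+O_P(C^L/N).
\]

Fix $x\in\R^3\setminus\{0\}$ and let $T_N=\sqrt n\,x^\top W_L(\theta_0)Z_N$. We have $W_L\Omega_LW_L^\top=I_L^{-1}$, so \eqref{e:var} and (i) give $\operatorname{Var}T_N\to x^\top I(\theta_0)^{-1}x$. Let $Y=(X_i-X_{i-1})_{1\le i\le N}$. Then $T_N=n^{-1/2}(Y^\top BY-E[Y^\top BY])$ for a symmetric matrix $B$ of operator norm at most $C^L$. The covariance matrix of $Y$ has operator norm at most $2\pi\sup(y\bar f_{\theta_0})$. After diagonalization, $T_N=\sum_j\omega_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$ and $\max_j|\omega_j|\le C^Ln^{-1/2}\to0$. Lyapunov's theorem and the Cram\'er-Wold device complete the proof. \qed

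\section{Behavior of $\V$ when $L\le4$}\label{a:few}

Write $\rho_\theta(t)=\rho_\theta(0)\,r_H(\lambda t)$. By \eqref{e:cov},
\[
r_H(t)=\frac{2\sin\pi H}\pi\int_0^\infty\cos(tx)\frac{x^{1-2H}}{1+x^2}\,dx.
\]
We need the behavior of $r_H(t)$ for large $t$ and for small $H$.

\begin{lema}\label{l:tail}
We have
\[
r_H(t)=e^{-t}-\frac{\sin2\pi H}\pi\,t^{2H-2}\bigl[\Gamma(2-2H)+\delta(H,t)\bigr],
\]
where $\delta$, $\partial_H\delta$ and $t\,\partial_t\delta$ are $O(t^{-2})$ as $t\to\infty$, locally uniformly in $H\in(0,1)$.
\end{lema}
\begin{proof}
This is the expansion of \cite[Theorem 2.3]{CKM}, with the uniformity that we need. By Lemma \ref{l:rep} with $\lambda=1$, the formula holds with the bracket equal to
\[
t^{2-2H}\int_0^\infty\frac{e^{-st}-e^{-t}}{1-s^2}\,s^{1-2H}ds.
\]
The range $s>\frac12$, and the term $e^{-t}$ on $s<\frac12$, contribute $O(e^{-t/3})$, and so do their first derivatives in $H$ and $t$. Near $s=1$ this follows from the mean value theorem. After the substitution $x=st$, what remains is
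\[
\int_0^{t/2}e^{-x}x^{1-2H}dx+t^{-2}\int_0^{t/2}\frac{e^{-x}x^{3-2H}}{1-x^2/t^2}\,dx.
\]
The three estimates follow, because $1-x^2/t^2\ge\frac34$ on the range of integration.
\end{proof}

For $t,\mu>0$ and a polynomial $\psi=\sum_{k\ge1}b_kz^k$ without constant term, define
\[
g(t)=\int_0^\infty\frac{x\cos tx}{1+x^2}\,dx,\qquad G_\psi(\mu)=\sum_kb_kg(\mu k),\qquad h(\psi)=\sum_k\frac{b_k}k=\int_0^\infty\Psi(s)\,ds.
\]
The integral defining $g$ is improper.

\begin{lema}\label{l:g}
As $H\to0$, $r_H/(2H)\to g$ locally uniformly on $(0,\infty)$. Moreover:
\begin{itemize}
\item[(i)] if $\Psi(\mu)=0$, then $G_\psi(\mu)=\int_0^\infty\Psi(s)\,s\,(s^2-\mu^2)^{-1}ds$;
\item[(ii)] $\mu^2G_\psi(\mu)\to-\int_0^\infty s\Psi(s)\,ds$ as $\mu\to\infty$;
\item[(iii)] $G_\psi$ has a zero in $(0,\infty)$.
\end{itemize}
\end{lema}
\begin{proof}
An integration by parts shows that $\int_0^\infty\cos(tx)\,x^{1-2H}(1+x^2)^{-1}dx$ converges uniformly for $0\le H\le\frac12$ and $t$ in compact subsets of $(0,\infty)$. It is thus jointly continuous, which proves the first statement.

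(i) By \eqref{e:rep},
\[
\sum_kb_kr_H(\mu k)=\mu^{2H}\,\frac{\sin2\pi H}\pi\int_0^\infty\Psi(s)\frac{s^{1-2H}}{s^2-\mu^2}\,ds.
\]
Divide by $2H$ and let $H\to0$. Dominated convergence applies because $\Psi$ decays exponentially.

(ii) Two integrations by parts and the Riemann-Lebesgue lemma give $t^2g(t)\to-1$. It remains to note that $\sum b_k/k^2=\int_0^\infty s\Psi(s)\,ds$.

(iii) The function $S(t)=\int_0^\infty(1+x^2)^{-1}\sin(tx)\,dx$ satisfies $S'=g$ and tends to zero at $0$ and at infinity. Apply Rolle's theorem to $\mu\mapsto\sum_kb_kS(\mu k)/k$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:four}}

We begin with $L=4$. For $j=1,2,3$, choose $\chi_j\in\PP$ vanishing at $z=0$ to order exactly $\nu_j$. The polynomial $\chi_3$ has no zero in $(0,1)$. We normalize it by $h(\chi_3)=1$, so that it is positive there. We normalize $\chi_1$ and $\chi_2$ to have lowest coefficient $1$, and subtract multiples of $\chi_3$ so that $h(\chi_1)=h(\chi_2)=0$. Write $G_j=G_{\chi_j}$.

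\medskip\noindent\textbf{Step 1.} \emph{There are $0<\mu_-<\mu_+$ such that $G_2(\mu_-)>0>G_2(\mu_+)$, and $G_1>0>G_3$ on $[\mu_-,\mu_+]$.}

The function $\chi_2(e^{-s})$ has at most one positive zero, has integral zero, and is positive for large $s$. It therefore has the sign of $s-s_0$ for some $s_0>0$, and
\[
\int_0^\infty s\chi_2(e^{-s})\,ds=\int_0^\infty(s-s_0)\chi_2(e^{-s})\,ds>0.
\]
By Lemma \ref{l:g}(ii), both $G_2$ and $G_3$ are negative for large $\mu$. By Lemma \ref{l:g}(iii), $G_3$ has a largest zero $\mu_0$, and $G_3<0$ on $(\mu_0,\infty)$.

Choose $a$ such that $\psi=\chi_2-a\chi_3$ satisfies $\Psi(\mu_0)=0$. Since $\psi\in\PP_2$ has lowest coefficient $1$, the function $\Psi$ has the sign of $s-\mu_0$. By Lemma \ref{l:g}(i),
\begin{equation}\label{e:G2}
G_2(\mu_0)=G_\psi(\mu_0)>0.
\end{equation}

We claim that $G_1(\mu)>0$ whenever $\mu>\mu_0$ and $G_2(\mu)=0$. Put $\xi=-G_3(\mu)>0$. The linear form $\psi\mapsto G_\psi(\mu)+\xi h(\psi)$ vanishes at $\chi_2$ and $\chi_3$. On $\PP_1$ it therefore equals $G_1(\mu)$ times the coefficient of $z^{\nu_1}$. The function
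\[
\frac s{s^2-\mu^2}+\xi=\frac{\xi s^2+s-\xi\mu^2}{s^2-\mu^2}
\]
has the sign of $(s-s_1)(s-\mu)$ on $(0,\infty)$, for some $s_1\in(0,\mu)$. By Lemma \ref{l:cheb}(ii), there is $\psi\in\PP_1$ for which the positive zeros of $\Psi$ are exactly $s_1$ and $\mu$. Having two zeros, $\psi$ is not in $\PP_2$, so we can normalize its coefficient of $z^{\nu_1}$ to be $1$. Then $\Psi$ also has the sign of $(s-s_1)(s-\mu)$, and
\[
G_1(\mu)=\int_0^\infty\Psi(s)\Bigl(\frac s{s^2-\mu^2}+\xi\Bigr)ds>0.
\]
This proves the claim.

Now let $\mu_2=\inf\{\mu>\mu_0:G_2(\mu)<0\}$ and $\mu_1=\sup\{\mu\in[\mu_0,\mu_2]:G_2(\mu)>0\}$. By \eqref{e:G2} we have $\mu_0<\mu_1\le\mu_2<\infty$, and $G_2=0$ on $[\mu_1,\mu_2]$. Hence $G_1>0>G_3$ on an open interval containing $[\mu_1,\mu_2]$. By the definition of $\mu_1$ and $\mu_2$, this interval contains points $\mu_-<\mu_1$ and $\mu_+>\mu_2$ as required.

\medskip\noindent\textbf{Step 2.} \emph{Construction of the two parameters.}

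Choose $d>0$ such that $G_1$ and $-G_3$ take values in $(d,1/d)$ on $[\mu_-,\mu_+]$. Let $(\eta,\mu,\xi)$ range over the box $\mathcal B=[d,1/d]\times[\mu_-,\mu_+]\times[d,1/d]$. For small $\varepsilon>0$ put
\[
\lambda=\frac1{\nu_1}\log\frac1{\varepsilon\eta},\qquad H=\frac{1-\varepsilon\xi\lambda}2,\qquad \theta=(H,\lambda,1),\qquad \tilde\theta=\Bigl(\frac\varepsilon2,\mu,1\Bigr).
\]
As $\varepsilon\to0$, we have $\lambda\to\infty$, $\varepsilon\lambda\log\lambda\to0$ and $\sin(2\pi H)/\pi\sim\varepsilon\xi\lambda$, uniformly on $\mathcal B$. By Lemmas \ref{l:tail} and \ref{l:g}, the correlation at each lag $k\ge1$ tends to zero under both parameters. For $k\ge\nu_1$, the same lemmas give
\[
\varepsilon^{-1}r_H(\lambda k)\longrightarrow\eta\,\mathbf 1_{\{k=\nu_1\}}-\frac\xi k,\qquad \varepsilon^{-1}r_{\varepsilon/2}(\mu k)\longrightarrow g(\mu k).
\]
All these limits are uniform on $\mathcal B$. Recall that $\psi_1$ is the polynomial of the first filter, so that $\psi_1(0)>0$ and $V_{\psi_1}>0$. The continuous maps
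\[
F_\varepsilon(\eta,\mu,\xi)=\frac{\psi_1(0)}\varepsilon\left(\frac{V_{\chi_j}(\tilde\theta)}{V_{\psi_1}(\tilde\theta)}-\frac{V_{\chi_j}(\theta)}{V_{\psi_1}(\theta)}\right)_{j=1,2,3}
\]
therefore converge uniformly on $\mathcal B$ to
\[
F(\eta,\mu,\xi)=\bigl(G_1(\mu)-\eta,\ G_2(\mu),\ G_3(\mu)+\xi\bigr).
\]
By Step 1, the $j$-th component of $F$ is positive on one face and negative on the other in the $j$-th pair of opposite faces of $\mathcal B$. The same holds for $F_\varepsilon$ when $\varepsilon$ is small. By the Poincar\'e-Miranda theorem \cite{Ku}, a continuous map with this property has a zero in $\mathcal B$.

The polynomials $\psi_1,\chi_1,\chi_2,\chi_3$ form a basis of $\PP$. At a zero of $F_\varepsilon$, the vector $\V(\tilde\theta)$ is thus a positive multiple of $\V(\theta)$. Adjusting the third coordinate of $\tilde\theta$ makes the two vectors equal. As $\varepsilon\to0$, we have $\tilde H\to0$ and $H\to\frac12$ from below.

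\medskip\noindent\textbf{Step 3.} \emph{Smaller values of $L$.}

For $L=3$, omit $\chi_2$ and let $\chi_3$ span $\PP_2$, with the same normalizations. Define $\mu_0$ as before. The argument for \eqref{e:G2} now gives $G_1(\mu_0)>0$. Hence $G_1(\mu)>0>G_3(\mu)$ for some $\mu$ slightly larger than $\mu_0$. Fix this $\mu$ and repeat Step 2 in the two variables $(\eta,\xi)$. For $L\le2$, invariance of domain shows that the continuous map $\V$ is not injective on $(0,\frac12)\times(0,\infty)^2$.

\medskip\noindent\textbf{Step 4.} \emph{No estimator based on $\hat\V_N$ is consistent at both parameters.}

Let $v=\V(\theta)=\V(\tilde\theta)$. Both Hurst parameters are less than $\frac34$. By \eqref{e:bm}, $\sqrt N(\hat\V_N-v)$ converges in law to nondegenerate Gaussian measures $\mathcal G$ and $\tilde{\mathcal G}$, under $\theta$ and $\tilde\theta$ respectively. Nourdin and Poly \cite{NP} proved that a vector of multiple Wiener integrals of fixed orders which converges in law to a nondegenerate Gaussian vector also converges in total variation.

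Suppose that $T_N(\hat\V_N)$ is consistent at both parameters. Let $B_N$ be the set of $x\in\R^L$ for which $T_N(v+x/\sqrt N)$ is closer to $\theta$ than to $\tilde\theta$. Then $\mathcal G(B_N)\to1$ and $\tilde{\mathcal G}(B_N)\to0$. This is impossible, because $\mathcal G$ is absolutely continuous with respect to $\tilde{\mathcal G}$. \qed

\subsection*{Proof of Theorem \ref{t:three}}

Let $v_k=\rho_\theta(0)-\rho_\theta(k)$. After a fixed invertible linear map, $\V$ equals $(v_{k_1},v_{k_2},v_{k_3})$ for the variogram type, and $(\rho_\theta(0),v_{k_1},v_{k_2})$ for the covariance type. Write $\V=\sigma^2w(H,\lambda)$. The Jacobian determinant has the sign of
\[
\Delta=\det(w,\ \partial_Hw,\ \lambda\partial_\lambda w).
\]
This sign does not change when $w$ is multiplied by a smooth positive function of $(H,\lambda)$. In the determinants below, the rows are indexed by the lags $k$ in increasing order. We use that $\det(1,\log k,k^a)>0$ for $a>0$, which is the strict convexity of $x\mapsto e^{ax}$.

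\medskip\noindent\textbf{Small $\lambda$.}
Normalize $w=\V/\beta$. Its component at lag $k$ is
\[
w_k=\int_0^\infty(1-\cos kx)\frac{x^{1-2H}}{x^2+\lambda^2}\,dx.
\]
Let $\lambda\to0$. Dominated convergence, after the substitution $x\mapsto\lambda x$ for the last limit, gives
\[
w_k\to c_1k^{2H},\qquad \partial_Hw_k\to(c_1'+2c_1\log k)k^{2H},\qquad \lambda^{2H-1}\partial_\lambda w_k\to-c_2k^2,
\]
where $c_1(H)=\int_0^\infty(1-\cos x)x^{-1-2H}dx$ and $c_2(H)=\int_0^\infty x^{3-2H}(1+x^2)^{-2}dx$ are positive. For the variogram type,
\[
\lambda^{2H-2}\Delta\longrightarrow-2c_1^2c_2(k_1k_2k_3)^{2H}\det(1,\log k,k^{2-2H})<0.
\]
For the covariance type, the first row is $w_*\cdot(1,\,O(|\log\lambda|),\,-2H)$, where $w_*=\pi\lambda^{-2H}/(2\sin\pi H)$. Expanding along this row gives
\[
\Delta/w_*\longrightarrow-4Hc_1^2(k_1k_2)^{2H}\log(k_2/k_1)<0.
\]

\medskip\noindent\textbf{Large $\lambda$.}
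Normalize $w=\V/\rho_\theta(0)$, so that $w_k=1-r_H(\lambda k)$. Put $\tau=2H-2$ and $c_3(H)=\Gamma(2-2H)\sin(2\pi H)/\pi$, which is nonzero for $H\ne\frac12$. By Lemma \ref{l:tail}, $w_k=1+\lambda^\tau R_k$, where as $\lambda\to\infty$
\[
R_k\to c_3k^\tau,\qquad \partial_HR_k\to(c_3'+2c_3\log k)k^\tau,\qquad \lambda\partial_\lambda R_k=O(\lambda^{-2}).
\]
Subtract $2\tau^{-1}\log\lambda$ times the third column from the second, and divide both columns by $\lambda^\tau$. The row of lag $k$ then converges to
\[
\bigl(1,\ (c_3'+2c_3\log k)k^\tau,\ \tau c_3k^\tau\bigr).
\]
For the variogram type, this gives
\[
\lambda^{-2\tau}\Delta\longrightarrow2|\tau|c_3^2(k_1k_2k_3)^\tau\det(1,\log k,k^{-\tau})>0.
\]
For the covariance type, the first row is $(1,0,0)$, and the limit is $2|\tau|c_3^2(k_1k_2)^\tau\log(k_2/k_1)>0$.

\medskip
The Jacobian determinant thus takes both signs on $U\times(0,\infty)^2$. An injective continuous map from a connected open subset of $\R^3$ into $\R^3$ either preserves orientation everywhere or reverses it everywhere. Hence $\V$ is not injective on this set. \qed

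\end{document}
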